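# On the validity of the formal Edgeworth expansion for posteriors with infinite-dimensional nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the formal Edgeworth expansion of a marginal posterior density is valid to every order in latent Gaussian models with logistic, Poisson and similar likelihoods. The bounds hold for every Gaussian prior, design and data set, with constants free of the dimension and the sample size, so Gaussian process priors are included. The expansion parameters are two posterior second moments. For a parameter estimated at the root-$n$ rate, to which each observation contributes comparably, the invariant cumulants of orders three, four and five have their classical sizes. The two-term expansion then has error $O(n^{-3/2})$, however slow the polynomial rate at which the posterior of the nuisance parameter concentrates. The sixth cumulant can be larger than its classical size, and our bound for it is attained. All classical orders are restored when the hat matrix has bounded absolute row sums. As an application, we obtain expansions with error $O(n^{-k/2})$, for every $k$, in partially linear logistic regression with a nuisance function that is merely continuous.

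## 1 Introduction

A formal Edgeworth series approximates a density using only its cumulants. Its accuracy rests on a cancellation: the $j$th cumulant of the standardized variable should be of order $n^{-(j-2)/2}$, although the moments from which it is formed are of order one. For sums of independent variables the cancellation is automatic. For posterior distributions it has to be proved.

Kolassa and Kuffner (2017) took up this problem for a scalar parameter. They stressed that earlier posterior expansions, such as those of Johnson (1970) and Weng (2010), are centered at the maximum likelihood estimate, whereas the formal series uses the posterior mean and standard deviation. They checked the cancellation for $j=3,4,5$ from Laplace expansions of the moments, and remarked that they had no general mechanism for it.

The choice of center matters most when there are many nuisance parameters. The posterior mean of the interest parameter may then lie many standard deviations from the joint mode, and the joint posterior may be far from its Laplace approximation. This happens in the latent Gaussian models used for smoothing, spatial statistics and random effects, where skewness corrections to marginal posteriors are nevertheless routine (Rue, Martino and Chopin, 2009). The formal series makes no reference to the mode or to the dimension. It is therefore natural to ask whether it remains valid in these models, and whether it retains its parametric accuracy.

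We answer both questions in terms of two numbers. The first, $s$, bounds the posterior standard deviations of the linear predictors. The second, $\rho\le s$, bounds their posterior covariances with the standardized interest parameter. Typically $s^2$ is the effective number of parameters divided by $n$, while $\rho\asymp n^{-1/2}$ for a regression coefficient. Provided that $\rho$ exceeds some fixed power of $s$, the invariant cumulants obey the following bounds.

| Order of cumulant | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| Any prior and design | $\rho$ | $\rho^2$ | $\rho^3$ | $\rho^3s$ | $\rho^4s$ | $\rho^4s^2$ |
| Hat matrix with bounded absolute row sums | $\rho$ | $\rho^2$ | $\rho^3$ | $\rho^4$ | $\rho^5$ | $\rho^6$ |

Theorem 1 gives these bounds at all orders. Theorems 2 and 3 show that the error of the truncated series, uniformly and in total variation, obeys the same bound as the first omitted cumulant. Theorem 4 verifies the conditions in a semiparametric model. To our knowledge, it is the first expansion to all orders of a non-conjugate marginal posterior with an infinite-dimensional nuisance parameter. Proposition 1 shows that the loss at the sixth cumulant does occur.

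## 2 Background

### 2.1 Posterior expansions with many nuisance parameters

In fixed dimension, marginal posteriors are approximated by Laplace's method (Tierney and Kadane, 1986) or by skewed modifications of the normal approximation (Durante, Pozza and Szabó, 2024). Shun and McCullagh (1995) began the study of Laplace's method in growing dimension $d$. Tang and Reid (2021) treat marginal densities when $d=O(n^\alpha)$ with $\alpha<1/2$. Katsevich and Spokoiny (2025) bound the error of the joint normal approximation when the square of an effective dimension is small relative to $n$. The strongest higher-order results we know are those of Katsevich and Katsevich (2026), discussed in §4. When $d$ is proportional to $n$, Sáenz and Sur (2026) identify the limits of the marginals, which need not be normal.

For infinite-dimensional nuisance parameters, the theory concerns the Bernstein–von Mises theorem; see Bickel and Kleijn (2012), Castillo and Rousseau (2015) and, for an approach through Stein's method, Rosa (2026). That theorem needs conditions excluding a bias, and can fail without them (Castillo, 2012). Yang, Cheng and Dunson (2015) bound its error by $n^{1/2}\delta_n^2$, up to logarithms, where $\delta_n$ is the contraction rate of the nuisance parameter.

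### 2.2 Latent Gaussian models and the formal expansion

The data are fixed throughout, and $E$ denotes posterior expectation. We consider a proper posterior on $\mathbb R^d$ with density proportional to $e^{-V}$, where
$$
V(\theta)=\tfrac12(\theta-\mu)^\top Q(\theta-\mu)+\sum_{i=1}^n\psi_i(\eta_i),\qquad \eta_i=a_i\cdot\theta .
$$
The prior precision $Q$ is positive semidefinite, so flat priors are allowed. The negative loglikelihood contributions $\psi_i$ are smooth, and for some constants $B_3,B_4,\dots$ they satisfy
$$
\psi_i''>0,\qquad |\psi_i^{(r)}|\le B_r\,\psi_i''\quad(r\ge3). \tag{1}
$$
For $r=3$ this is the self-concordance condition of Bach (2010). Condition (1) holds, with constants independent of the data, for binomial regression with logit link. It also holds for Poisson, negative binomial, gamma and censored exponential regression with log link and known shape.

Gaussian process priors are covered by this formulation. Indeed, the $n$ linear predictors and one further linear functional of the process are, a priori, affine functions of at most $n+1$ independent normal variables.

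The interest parameter is $u\cdot\theta$, with $u\ne0$. Let $\vartheta$ be this parameter standardized by its posterior mean and standard deviation. Write $\pi_\vartheta$ for its density and $\kappa_j$ for its cumulants. The formal Edgeworth approximation is
$$
e_k(x)=\phi(x)\Big\{1+\sum_{b\ge1}\frac1{b!}\sum_{\substack{j_1,\dots,j_b\ge3\\ \sum_l(j_l-2)<k}}\ \prod_{l=1}^b\frac{\kappa_{j_l}}{j_l!}\ \mathrm{He}_{j_1+\dots+j_b}(x)\Big\},
$$
where $\phi$ is the standard normal density and $\mathrm{He}_j$ are the Hermite polynomials. Thus $e_1=\phi$, and
$$
e_3=\phi\,\{1+\kappa_3\mathrm{He}_3/6+\kappa_4\mathrm{He}_4/24+\kappa_3^2\mathrm{He}_6/72\}
$$
is the usual two-term expansion. The classical orders are $\kappa_{k+2}=O(n^{-k/2})$ and $\pi_\vartheta-e_k=O(n^{-k/2})$.

### 2.3 Log-concavity and integration by parts

We use three known facts.

* **(F1)** Linear images of log-concave distributions are log-concave (Prékopa's theorem).
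* **(F2)** If a real variable $X$ has a log-concave density and $EX^2\le1$, then $P(|X|>x)\le e^{1-x}$. If its variance is one, its density is at most one (Lovász and Vempala, 2007, §5).
* **(F3)** Under a probability density proportional to $e^{-V}$ with $\nabla^2V$ positive definite, every smooth square-integrable $G$ satisfies $\operatorname{var}G\le E\,\Gamma(G)$, where $\Gamma(G)=\nabla G^\top(\nabla^2V)^{-1}\nabla G$ (Brascamp and Lieb, 1976, Theorem 4.1).

In our setting $\nabla^2V$ is positive definite, since otherwise $V$ would be constant in some direction and the posterior would be improper.

Several devices in the proofs come from elsewhere. Improving crude cumulant bounds by iterating integration-by-parts identities is the Schwinger–Dyson method of random matrix theory (Borot and Guionnet, 2013). Recovering cumulants from derivatives of a Legendre transform is standard in field theory (Jona-Lasinio, 1964). We also use Appell polynomials (Giraitis and Surgailis, 1986) and iterated Poincaré inequalities (Adamczak and Wolff, 2015). The passage from cumulants to densities uses an identity of the type in Barbour (1986) and the differential equation method of Tikhomirov (1980).

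## 3 Main results

Let $N\ge1$ be an integer, and let $s$ and $\rho$ be positive numbers with
$$
\max_i\operatorname{sd}(\eta_i)\le s,\qquad s^N\le\rho\le s\le1. \tag{2}
$$
Put $\omega_i=\psi_i''(E\eta_i)$ and $H=Q+\sum_i\omega_ia_ia_i^\top$. The largest absolute row sum of the hat matrix at the posterior mean is
$$
\Lambda=\max_i\sum_l|a_i^\top H^{-1}a_l|\,\omega_l .
$$
We consider two cases, each with its own rate $\varepsilon_k$.

* **General case.** Assume $\max_i|\operatorname{cov}(\eta_i,\vartheta)|\le\rho$, and set $\varepsilon_k=\rho^k(s/\rho)^{\max(\lfloor k/2\rfloor-1,\,0)}$.
* **Stable case.** Assume $\Lambda\le\Lambda_0$. Assume also either the covariance bound above or $\max_i|a_i^\top H^{-1}u|\le\rho\,(u^\top H^{-1}u)^{1/2}$. Set $\varepsilon_k=\rho^k$.

By the Cauchy–Schwarz inequality, the general case applies to every $u$ with $\rho=s$, and then $\varepsilon_k=s^k$. In both cases $\varepsilon_k=\rho^k$ for $k\le3$, and
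$$
s^{Nk}\le\varepsilon_k\le s^k,\qquad \varepsilon_{k+1}\le\varepsilon_k,\qquad \varepsilon_k\varepsilon_l\le\varepsilon_{k+l}. \tag{3}
$$

### 3.1 The order of posterior cumulants

**Theorem 1.** *Assume (1), (2) and one of the two cases. For every $k\ge1$,*
$$
|\kappa_{k+2}|\le C\varepsilon_k .
$$
*The constant $C$ depends only on $k$, $N$, finitely many of the $B_r$ and, in the stable case, $\Lambda_0$.*

In this section, $x\lesssim y$ and $x=O(y)$ mean that $|x|\le Cy$ whenever $s\le s_0$. Here $C$ and $s_0>0$ depend only on the $B_r$, on $N$, on the orders and exponents in the statement, and on $\Lambda_0$ where it is assumed. Each conclusion uses finitely many such estimates. For $s>s_0$, Theorems 1–3 follow from (F1) and (F2), because $\varepsilon_k\ge s_0^{Nk}$. We may therefore take $s$ small.

The assumptions are invariant under affine changes of $\theta$, with shifts absorbed into the $\psi_i$. So we normalize
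$$
E\theta=0,\qquad H=I,\qquad \vartheta=u\cdot\theta .
$$
Write $\|\cdot\|_p$ for the posterior $L^p$ norm, and $w_i=\psi_i''(\eta_i)/\omega_i$. By (1), (F1) and (F2),
$$
w_i^{\pm1}\le e^{B_3|\eta_i|},\qquad \|\eta_i\|_p\lesssim s,\qquad \|e^{B_3|\eta_i|}\|_p=1+O(s). \tag{4}
$$
These bounds justify the integrations by parts and differentiations under the integral sign below.

For a tensor $A$, let $|A|$ be the Euclidean norm of its entries. Let $A(v,\cdot)$ and $A(\cdot,v)$ be its contractions with $v$ in the first and last slots. For a symmetric tensor $T$ of order at least two, set $\|T\|_\circ=\sup_{|v|=1}|T(v,\cdot)|$. Since $\sum_i\omega_ia_ia_i^\top\preceq I$, we have the two dual inequalities
$$
\sum_i\omega_i|A(a_i,\cdot)|^2\le|A|^2,\qquad \Big|\sum_i\omega_i\,a_i\otimes T_i\Big|^2\le\sum_i\omega_i|T_i|^2 . \tag{5}
$$

Let $\{\xi_\alpha\}$ consist of the vectors $\omega_i^{1/2}a_i$ and the columns of $Q^{1/2}$, and set $w_\alpha=1$ for the latter. Then $\sum_\alpha\xi_\alpha\xi_\alpha^\top=I$ and $\nabla^2V=\sum_\alpha w_\alpha\xi_\alpha\xi_\alpha^\top$.

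**Lemma 1.** *For $x\in\mathbb R^d$ and $x'=\sum_i\omega_iX_ia_i$ with real $X_i$,*
$$
x^\top(\nabla^2V)^{-1}x\le\sum_\alpha w_\alpha^{-1}(\xi_\alpha\cdot x)^2,\qquad x'^\top(\nabla^2V)^{-1}x'\le\sum_i\omega_iw_i^{-1}X_i^2 . \tag{6}
$$
*For $p=2,4,8,\dots$ and smooth $G\in L^p$,*
$$
\|G-EG\|_p^2\lesssim\|\Gamma(G)\|_{p/2}\lesssim\sum_\alpha\|\xi_\alpha\cdot\nabla G\|_{2p}^2 . \tag{7}
$$
*For small $s$, the posterior covariance matrix satisfies $\frac12I\preceq\Sigma\preceq2I$. Consequently $|a_i|\le2s$ and $\frac12\le|u|\le2$.*

*Proof.* If $x=\sum_\alpha c_\alpha\xi_\alpha$, then $(x\cdot y)^2\le(\sum_\alpha c_\alpha^2/w_\alpha)\,y^\top\nabla^2V\,y$ for all $y$. Taking $y=(\nabla^2V)^{-1}x$ gives both parts of (6).

Suppose $EG=0$. For $p=2$, the first inequality in (7) is (F3). For $p\ge4$, apply (F3) to $G^{p/2}$ and use Hölder's inequality to obtain
$$
\|G\|_p^2\le\|G\|_{p/2}^2+\tfrac14p^2\|\Gamma(G)\|_{p/2}.
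$$
The first inequality follows by induction. The second follows from (6), (4) and the inequalities of Minkowski and Hölder.

Applying (F3), (6) and (4) to linear functions gives $\Sigma\preceq\{1+O(s)\}I$. Integration by parts gives $E(\nabla V\,\theta^\top)=I$ and $E(\nabla V\nabla V^\top)=E\nabla^2V$. Hence $\Sigma\succeq(E\nabla^2V)^{-1}\succeq\{1-O(s)\}I$. ∎

The weights $w_\alpha^{-1}$ are integrated one at a time in (7). This is why no lower bound on $\nabla^2V$ and no maximum over the observations is needed.

Fix an integer $M\ge2$. Taylor's theorem and (1) give
$$
\nabla V(\theta)=\nabla V(0)+\theta+\sum_{r=2}^MF_r(\theta)+R(\theta), \tag{8}
$$
where
$$
F_r=\sum_i\omega_ic_{ir}\eta_i^r\,a_i,\qquad R=\sum_i\omega_iR_i(\eta_i)\,a_i .
$$
Here $|c_{ir}|\lesssim1$, $|R_i(x)|\lesssim|x|^{M+1}e^{B_3|x|}$ and $|R_i'(x)|\lesssim|x|^Me^{B_3|x|}$.

For $t$ near zero, put
$$
K(t)=\log Ee^{t\cdot\theta},\qquad K_j=\nabla^jK,\qquad L_t=e^{t\cdot\theta-K(t)},\qquad E_tG=E(GL_t).
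$$
The Appell polynomials of the posterior are $W_q=\nabla_t^qL_t|_{t=0}$. They have mean zero for $q\ge1$. Since $\nabla_\theta L_t=tL_t$, every symmetric $A$ satisfies
$$
v\cdot\nabla\langle A,W_q\rangle=q\langle A(v,\cdot),W_{q-1}\rangle. \tag{9}
$$

For a vector field $F$ and a tensor $A$ of order $q+1$, define
$$
[F]_A=\big\langle A,\ \nabla_t^q\{(F-E_tF)L_t\}|_{t=0}\big\rangle ,
$$
where the first slot of $A$ is paired with the vector index of $F$. Symmetrizing the other slots leaves $[F]_A$ unchanged and does not increase $|A|$. From the definition,
$$
E[F]_A=0,\qquad E\{[F]_A\,v\cdot\theta\}=\langle A\otimes v,\nabla_t^{q+1}E_tF|_{t=0}\rangle. \tag{10}
$$

**Lemma 2.** *For tensors $A$ of any fixed order, and fixed $p$, $l$, $r$ and $j\ge2$:*

1. $\|\langle A,W_q\rangle\|_p\lesssim|A|$ *and* $\|K_j(0)\|_\circ\lesssim1$;
2. $\|[R]_A\|_p\lesssim s^M|A|$;
3. $|E\nabla^l[F_r]_A|\lesssim s^{r-1}|A|$.

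*Proof.* Each part is an induction on $q$, for all $p$ or $l$ at once. The first bound follows from (7), (9) and $\sum_\alpha|A(\xi_\alpha,\cdot)|^2=|A|^2$. The bound on $K_j$ then follows from $\langle A,K_j(0)(v,\cdot)\rangle=E\{\langle A,W_{j-1}\rangle\,v\cdot\theta\}$.

Let $F=\sum_i\omega_ig_i(\eta_i)a_i$, and let $A$ be symmetric in its last $q$ slots. Differentiation in $\theta$ gives
$$
v\cdot\nabla[F]_A=\sum_i\omega_i\,g_i'(\eta_i)\langle A(a_i,\cdot),W_q\rangle\,a_i\cdot v+q\,[F]_{A(\cdot,v)}, \tag{11}
$$
where the last term is absent if $q=0$. Take $F=R$, and apply the second part of (6) to the first term and the first part to the second. This gives
$$
\Gamma([R]_A)\le2\sum_i\omega_iw_i^{-1}R_i'(\eta_i)^2\langle A(a_i,\cdot),W_q\rangle^2+2q^2\sum_\alpha w_\alpha^{-1}[R]_{A(\cdot,\xi_\alpha)}^2 .
$$
The $L^{p/2}$ norm of the first sum is $O(s^{2M}|A|^2)$ by (4), (5) and part 1. The same holds for the second sum by the induction hypothesis. Part 2 follows from (7).

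Part 3 is trivial for $l=0$. For $l\ge1$, take $g_i(x)=c_{ir}x^r$ in (11) and apply $E\nabla^{l-1}$. Each derivative of $\eta_i^{r-1}$ replaces a factor $\eta_i$ by $a_i$, and both have size $O(s)$. The product rule, (9) and part 1 therefore give
$$
\big|E\nabla^{l-1}\{g_i'(\eta_i)\langle A(a_i,\cdot),W_q\rangle\}\big|\lesssim s^{r-1}|A(a_i,\cdot)| .
$$
By both parts of (5), the first term of (11) contributes $O(s^{r-1}|A|)$. So does the second, by the induction hypothesis and a sum of squares over an orthonormal basis of vectors $v$. ∎

We now index the tilted distributions by their mean $m=\nabla K(t)$. Let $D_h$ denote differentiation with respect to $m$ in the fixed direction $h$. All derivatives are evaluated at $m=t=0$.

Since $\Sigma^{-1}\preceq2I$ and $\|K_j(0)\|_\circ\lesssim1$, each derivative of the inverse map $t(m)$ at zero is a multilinear map of norm $O(1)$. By the chain rule, for any smooth function $\Phi$ of $t$ and $\nu\ge1$,
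$$
D_{h_1}\cdots D_{h_\nu}\Phi=\sum\nabla^b\Phi(0)(v_1,\dots,v_b),\qquad \prod_l|v_l|\lesssim\prod_l|h_l| . \tag{12}
$$
The sum has boundedly many terms, each with $1\le b\le\nu$.

The next lemma is the main step. It replaces the Euclidean norms in (12) by the much smaller norm
$$
\|h\|_*=\max\big\{\max_i|a_i\cdot h|,\ s^N|h|\big\}\le2s|h| .
$$

**Lemma 3.** *For all $j\ge2$ and $\nu\ge0$,*
$$
\|D_{h_1}\cdots D_{h_\nu}K_j\|_\circ\lesssim s^{j-2}\prod_{l=1}^\nu\|h_l\|_* .
$$

*Proof.* Let $X_{j,\nu}$ be the supremum of the left side over $\|h_l\|_*\le1$. Such directions have $|h_l|\le s^{-N}$, so (12) and Lemma 2 give the crude bound $X_{j,\nu}\lesssim s^{-N\nu}$.

Integration by parts gives $E_t\nabla V=t$. By (8),
$$
t=\nabla V(0)+\nabla K(t)+\sum_{r=2}^ME_tF_r+E_tR. \tag{13}
$$
Differentiating $j-1$ times in $t$,
$$
K_j=1_{\{j=2\}}I-\sum_{r=2}^M\sum_i\omega_ic_{ir}\,a_i\otimes\nabla_t^{j-1}E_t\eta_i^r-\nabla_t^{j-1}E_tR .
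$$
Pair this identity with $A\otimes v$, where $A$ is symmetric of order $j-1$ and $|A|=|v|=1$. Then apply $D_{h_1}\cdots D_{h_\nu}$, with $\|h_l\|_*\le1$. By (12), (10) and part 2 of Lemma 2, the term in $R$ contributes $O(s^{M-N\nu})$.

For the other terms, express $E_t\eta_i^r$ as a sum of products of cumulants, and distribute the $t$-derivatives by the product rule. Before the $D_h$ are applied, this gives boundedly many terms of the form
$$
\sum_i\omega_ic_{ir}\Big\langle A(a_i,\cdot),\ K_{j_1}(v,a_i^{\otimes r_1},\cdot)\otimes\bigotimes_{l=2}^bK_{j_l}(a_i^{\otimes r_l},\cdot)\Big\rangle\,(a_i\cdot m)^{r-r'} . \tag{14}
$$
The first factor is the one that received the derivative in direction $v$. The undifferentiated first cumulants are collected in the last factor. Thus
$$
j_l\ge2,\qquad r_l\ge1,\qquad r'=\sum_lr_l\le r,\qquad \sum_lj_l=r'+j-1 .
$$

Now distribute the $D_h$, and let $K_{j_l}$ receive $\nu_l$ of them. At $m=0$ the result vanishes unless each factor $a_i\cdot m$ receives exactly one, in which case it becomes a number of modulus at most one. So $\sum_l\nu_l=\nu-(r-r')$.

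For $l\ge2$, the $l$th factor has Euclidean norm at most $(2s)^{r_l}X_{j_l,\nu_l}$. If $T_i$ denotes the first factor, (5) gives
$$
\Big(\sum_i\omega_i|T_i|^2\Big)^{1/2}\le(2s)^{r_1-1}X_{j_1,\nu_1}.
$$
Apply the Cauchy–Schwarz inequality to the sum over $i$ in (14), using (5) again for $A$. We obtain
$$
X_{j,\nu}\lesssim1_{\{j=2\}}+\sum s^{r'-1}\prod_{l=1}^bX_{j_l,\nu_l}+s^{M-N\nu}. \tag{15}
$$

Every term of this sum has two properties. First, since $b\le r'$,
$$
s^{r'-1}\prod_ls^{j_l-2}=s^{j-2+2(r'-b)}\le s^{j-2}. \tag{16}
$$
Second, if some $\nu_l$ equals $\nu$, then $r'=r\ge2$, so that $s^{r'-1}\le s$.

We use induction on $\nu$. Suppose the lemma holds for all $j$ and all smaller values of $\nu$; for $\nu=0$ this assumes nothing. We claim that, for every integer $z\ge-N\nu$,
$$
X_{j,\nu}\lesssim s^{j-2}+s^z\qquad\text{for all }j\ge2. \tag{17}
$$
The crude bound gives this for $z=-N\nu$. Assume (17), and take $M\ge N\nu+z+2$ in (15). Terms in which all $\nu_l<\nu$ are $O(s^{j-2})$ by (16). In any other term,
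$$
\prod_lX_{j_l,\nu_l}\lesssim\prod_ls^{j_l-2}+s^z .
$$
Indeed, if $\nu\ge1$ only one factor has $\nu_l=\nu$, and if $\nu=0$ then $z\ge0$. By the two properties, such a term is $O(s^{j-2}+s^{z+1})$. This proves (17) with $z+1$ in place of $z$. For a given $j$, finitely many steps reach $z=j-2$. ∎

*Proof of Theorem 1.* Let $K^*(m)=t(m)\cdot m-K(t(m))$ be the Legendre transform of $K$, so that $\nabla K^*=t$ and $\nabla^2K^*=K_2^{-1}$. Differentiate the matrix inverse and use Lemma 3 with $j=2$. For $b\ge2$ this gives
$$
|\nabla^bK^*(0)(h_1,\dots,h_b)|\lesssim|h_1|\,|h_2|\prod_{l=3}^b\|h_l\|_* . \tag{18}
$$
By symmetry, any two arguments may be the ones measured in Euclidean norm.

Put $m(\tau)=\nabla K(\tau u)$ and $m_\nu=m^{(\nu)}(0)$. Then $m_1=\Sigma u$, $|m_1|\lesssim1$ and $\kappa_j=u\cdot m_{j-1}$. Differentiating $\nabla K^*(m(\tau))=\tau u$ gives, for $\nu\ge2$,
$$
\Sigma^{-1}m_\nu=-\sum\nabla^{b+1}K^*(0)(\,\cdot\,,m_{\nu_1},\dots,m_{\nu_b}). \tag{19}
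$$
The sum runs over partitions of $\{1,\dots,\nu\}$ into $b\ge2$ blocks, of sizes $\nu_1,\dots,\nu_b$. Taking $\nu=j-1$ and pairing with $m_1$,
$$
\kappa_j=-\sum\nabla^{b+1}K^*(0)(m_1,m_{\nu_1},\dots,m_{\nu_b}). \tag{20}
$$

*General case.* Since $a_i\cdot m_1=\operatorname{cov}(\eta_i,\vartheta)$ and $s^N\le\rho$, we have $\|m_1\|_*\lesssim\rho$. Let $\gamma_\nu=\rho^{\lceil\nu/2\rceil}s^{\lfloor\nu/2\rfloor}$. Then $\gamma_\nu\gamma_{\nu'}\le\gamma_{\nu+\nu'}$, and $\rho^{\nu-1}\le\gamma_\nu/s$ for $\nu\ge2$.

We show by induction that $|m_\nu|\lesssim\gamma_\nu/s$ for $\nu\ge2$, which implies $\|m_\nu\|_*\lesssim\gamma_\nu$. If a term of (19) has some $\nu_l\ge2$, measure that argument and the free argument in Euclidean norm. By (18), the term is $O(s^{-1}\prod_l\gamma_{\nu_l})$. If all $\nu_l=1$, the term is $O(\rho^{\nu-1})$. Both bounds are $O(\gamma_\nu/s)$.

Formula (20) now gives $|\kappa_3|\lesssim\rho$. For $j\ge4$ the target is $\varepsilon_{j-2}=\gamma_j/s^2$, and there are three kinds of term in (20).

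* If two of the $\nu_l$ exceed one, measure both of those arguments in Euclidean norm. The term is $O(\gamma_j/s^2)$.
* If exactly one, say $\nu$, exceeds one, the other arguments are $j-\nu\ge2$ copies of $m_1$. The term is $O(s^{-1}\gamma_\nu\rho^{j-\nu-1})=O(\gamma_\nu\gamma_{j-\nu}/s^2)$.
* If none exceeds one, the term is $O(\rho^{j-2})$.

Each is $O(\varepsilon_{j-2})$.

*Stable case.* Write (13) as
$$
t(m)=\nabla V(0)+m+\sum_i\omega_iG_i(m)a_i,\qquad G_i=E_t\Big\{\sum_{r=2}^Mc_{ir}\eta_i^r+R_i(\eta_i)\Big\}. \tag{21}
$$
The functions $G_i$ do not depend on $M$. We claim that
$$
|D_hG_i|\lesssim s^2\|h\|_*,\qquad |D_{h_1}\cdots D_{h_\nu}G_i|\lesssim\prod_l\|h_l\|_* .
$$
By (12) and part 1 of Lemma 2, the term $R_i$ contributes $O(s^{M+1-N\nu}\prod_l\|h_l\|_*)$, which suffices for large $M$. For the other terms, expand $E_t\eta_i^r$ in cumulants and apply Lemma 3. When $\nu=1$, a nonzero term has at most one factor $a_i\cdot m$. Since $r\ge2$, it then contains a cumulant contracted with at least two copies of $a_i$, which supplies the factor $s^2$. This proves the claim.

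Set $m=m(\tau)$ in (21), differentiate $\nu$ times, and pair with $a_i$. By the definition of $\Lambda$,
$$
\max_i|a_i\cdot m_\nu|\le1_{\{\nu=1\}}\max_i|a_i\cdot u|+C\Lambda\Big(s^2\|m_\nu\|_*+\sum\prod_l\|m_{\nu_l}\|_*\Big),
$$
where the sum is as in (19) and is empty for $\nu=1$. Once $C\Lambda_0s^2\le\frac12$, it follows that
$$
\|m_\nu\|_*\lesssim s^N|m_\nu|+1_{\{\nu=1\}}\max_i|a_i\cdot u|+\sum\prod_l\|m_{\nu_l}\|_* . \tag{22}
$$
Thus $\|m_1\|_*\lesssim\rho$ under either hypothesis on $u$. Inductively, (18) and (19) give $|m_\nu|\lesssim\rho^{\nu-1}$, and then (22) gives $\|m_\nu\|_*\lesssim\rho^\nu$. Finally, (18) and (20) give $|\kappa_j|\lesssim\rho^{j-2}$. ∎

*Remark 1.* No cancellation between moments has to be checked. Identity (13) is already an identity between cumulants, and the count (16) gives their orders.

*Remark 2.* By (1), the derivatives of $V$ at zero satisfy (18) with $\max_i|a_i\cdot h_l|$ in place of $\|h_l\|_*$. So (18) says that $K^*$ inherits the self-concordance of the loglikelihood, up to an arbitrarily high power of $s$.

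*Remark 3.* Dimension-free cumulant bounds for general log-concave measures appear in recent work on the Kannan–Lovász–Simonovits conjecture; see Li and Zadik (2026). Bounds of that kind correspond to part 1 of Lemma 2. An expansion requires in addition the decay given by Lemma 3.

### 3.2 Validity of the expansion for the posterior density

**Theorem 2.** *Under the assumptions of Theorem 1, and with a constant of the same kind, every $k\ge1$ satisfies*
$$
\sup_x|\pi_\vartheta(x)-e_k(x)|\le C\varepsilon_k .
$$

Cumulant bounds alone do not control the characteristic function away from the origin. The next lemma does.

**Lemma 4.** *Let $M\ge2$, and let $f$ be a polynomial or a function $x\mapsto e^{\mathrm i\tau x}$ with $\tau$ real. Then*
$$
\Big|E\{\vartheta f(\vartheta)\}-\sum_{l=1}^M\frac{\kappa_{l+1}}{l!}Ef^{(l)}(\vartheta)\Big|\lesssim s^M\sum_{l=0}^M\|f^{(l)}(\vartheta)\|_2 .
$$

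*Proof.* By (9), every polynomial $P$ in $\theta$ can be written as $P=\sum_q\langle A_q,W_q\rangle$, with $A_q=E\nabla^qP/q!$. Set $\|P\|_W=\sum_q|A_q|$. For bounded degree, Lemma 2 gives $\|P\|_2\lesssim\|P\|_W$. Define
$$
T_0P=\sum_{q\ge1}\langle A_q(u,\cdot),W_{q-1}\rangle,\qquad T_rP=-\sum_{q\ge1}[F_{r+1}]_{A_q}\quad(1\le r<M).
$$
The operator $T_0$ lowers the degree by at least one, and $T_r$ raises it by at most $r$. By part 3 of Lemma 2, and directly for $r=0$, we have $\|T_rP\|_W\lesssim s^r\|P\|_W$.

Since $(\theta-E_t\theta)L_t=\nabla_tL_t$, we have $[\theta]_{A_q}=\langle A_q,W_q\rangle$. Hence (8) gives
$$
\langle A_q,W_q\rangle=[\nabla V]_{A_q}-\sum_{r=2}^M[F_r]_{A_q}-[R]_{A_q}.
$$
Integration by parts gives $E\{(\nabla V-t)L_tf(\vartheta)\}=u\,E\{L_tf'(\vartheta)\}$. Differentiating in $t$,
$$
E\{[\nabla V]_{A_q}f(\vartheta)\}=E\{\langle A_q(u,\cdot),W_{q-1}\rangle f'(\vartheta)\}.
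$$
Combining these identities with part 2 of Lemma 2, and omitting the argument $\vartheta$,
$$
E(Pf)=EP\,Ef+E\{(T_0P)f'\}+\sum_{r=1}^{M-1}E\{(T_rP)f\}+O(s^M\|P\|_W\|f\|_2). \tag{23}
$$

Start from $P=\vartheta$ and apply (23) repeatedly to the terms it produces. Each has the form $E\{(T_{r_b}\cdots T_{r_1}\vartheta)f^{(l)}\}$, where $l$ counts the zeros among the indices. Call $w=r_1+\dots+r_b$ its weight. The polynomial in this term has norm $O(s^w)$ and degree at most $1+w-l$, and it vanishes if $l>w+1$.

Stop expanding a term as soon as its weight is at least $M$, and put it in the remainder. The procedure ends after boundedly many steps and involves only $l\le M$. It yields numbers $\sigma_l$, independent of $f$, such that
$$
E(\vartheta f)=\sum_{l=0}^M\sigma_lEf^{(l)}+O\Big(s^M\sum_{l=0}^M\|f^{(l)}\|_2\Big).
$$

To identify them, take $f_l(x)=\partial_\tau^le^{\tau x-K(\tau u)}|_{\tau=0}$. Then $Ef_l^{(l')}(\vartheta)=l!\,1_{\{l=l'\}}$ and $E\{\vartheta f_l(\vartheta)\}=\kappa_{l+1}$, and all the norms in the remainder are $O(1)$. Hence $l!\,\sigma_l=\kappa_{l+1}+O(s^M)$. Since $\kappa_1=0$, the lemma follows. ∎

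*Proof of Theorem 2.* Let $\chi(\tau)=Ee^{\mathrm i\tau\vartheta}$, and let $\hat e_k$ be the Fourier transform of $e_k$. By Fourier inversion it suffices to show that $\int|\chi-\hat e_k|\lesssim\varepsilon_k$. Take $M=2Nk+2$, and put
$$
U(\tau)=\sum_{j=3}^{M+1}\kappa_j(\mathrm i\tau)^j/j!,\qquad \Psi(\tau)=-\tau^2/2+U(\tau).
$$

First let $|\tau|\le s^{-1/2}$. Since $|\kappa_j|\lesssim s^{j-2}$, for small $s$ we have $|U'|\le|\tau|/2$ and $|U|\le\tau^2/4$. In particular, $\operatorname{Re}\Psi$ decreases with $|\tau|$. Lemma 4 gives $\chi'=\Psi'\chi+O(s^{M/2})$. Therefore
$$
|\chi(\tau)-e^{\Psi(\tau)}|=\Big|\int_0^\tau e^{\Psi(\tau)-\Psi(y)}(\chi'-\Psi'\chi)(y)\,dy\Big|\lesssim|\tau|\,s^{M/2}.
$$
The integral of this bound over the range is $O(s^{M/2-1})=O(s^{Nk})$, which is $O(\varepsilon_k)$.

Next, $|e^U-\sum_{b<k}U^b/b!|\le|U|^ke^{\tau^2/4}$. The terms of $\sum_{b<k}U^b/b!$ with $\sum_l(j_l-2)<k$ add up to $e^{\tau^2/2}\hat e_k(\tau)$. By Theorem 1 and (3), the remaining terms and $|U|^k$ are bounded by $\varepsilon_k$ times a fixed polynomial in $|\tau|$. So $|e^\Psi-\hat e_k|$ also has integral $O(\varepsilon_k)$ over this range.

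For $|\tau|>s^{-1/2}$, let $\partial$ denote differentiation in the direction $v=u/|u|^2$. Integrating by parts $l$ times gives
$$
|\tau|^l|\chi(\tau)|\le E|e^V\partial^le^{-V}| .
$$
The function $e^V\partial^le^{-V}$ is a fixed polynomial in $\partial V,\dots,\partial^lV$. For $r\ge2$,
$$
|\partial^rV|\lesssim|v|^2+\sum_i\omega_iw_i|a_i\cdot v|^r,
$$
so $\|\partial^rV\|_p\lesssim1$ by (4) and (5). Also $E\,\partial V=0$ and $\Gamma(\partial V)=\partial^2V$, so $\|\partial V\|_p\lesssim1$ by (7). Thus $|\chi(\tau)|\lesssim|\tau|^{-l}$. With $l=2Nk+1$, the integral of $|\chi|$ over this range is $O(s^{Nk})$. The same holds for $\hat e_k$, which has Gaussian tails. ∎

### 3.3 Validity of the expansion for the posterior distribution function

**Theorem 3.** *Under the assumptions of Theorem 1, and with a constant of the same kind, every $k\ge1$ satisfies*
$$
\int|\pi_\vartheta(x)-e_k(x)|\,dx\le C\varepsilon_k .
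$$
*In particular, integrating $e_k$ approximates the posterior distribution function, and the posterior probability of every Borel set, with error at most $C\varepsilon_k$.*

*Proof.* Put $k'=Nk+1$. By Theorem 2, the integral of $|\pi_\vartheta-e_{k'}|$ over $|x|\le1/s$ is $O(s^{k'-1})=O(\varepsilon_k)$. Over $|x|>1/s$, both $\pi_\vartheta$ and $|e_{k'}|$ have integral $O(e^{-1/s})$, the former by (F2). Finally, $\int|e_{k'}-e_k|\lesssim\varepsilon_k$ by Theorem 1 and (3). ∎

## 4 Relationship to existing expansions

In a regular model of fixed dimension, $s\asymp\rho\asymp n^{-1/2}$. Theorems 1–3 then give the conclusions of Kolassa and Kuffner (2017) at every order, for the models of §2.2. We claim little for this case, where the cumulant orders also follow from the classical expansion of a Laplace integral in connected diagrams.

A simple model shows why their centering is needed beyond it. Take $d$ groups of $n/d$ Poisson counts, each group with average one, and a flat prior on the log means. The log means are independent log-gamma variables a posteriori. When $n/d\to\infty$, the posterior mean of their sum lies about $d/(2n^{1/2})$ standard deviations below its maximum likelihood estimate. The normal approximation at the mode therefore fails once $d^2$ is comparable to $n$. Yet $\Lambda=1$, $s\asymp(d/n)^{1/2}$ and $\rho\asymp n^{-1/2}$, so the formal series has all its classical orders for $d\le n^\alpha$, with any $\alpha<1$.

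Katsevich and Katsevich (2026) correct the mode-centered approximation by polynomial changes of variables. They approximate the joint posterior with error $O(d^{L+1}/n^L)$, for any $L$, and do not need log-concavity. Their conditions bound the derivatives of the average loglikelihood in operator norm, after standardizing its Hessian. In our normalization this requires $\nabla^4V$ to have operator norm $O(1/n)$.

That requirement is restrictive in the present models. In Poisson regression with a flat prior and bounded linear predictors, $\sum_i\omega_i|a_i|^2=d$. The operator norm of $\nabla^4V$ is then at least $\max_i\omega_i|a_i|^4\ge c\,d^2/n^2$, so the requirement forces $d^2=O(n)$. Our results concern marginals only, but need neither this bound nor any restriction on $d$.

The semiparametric Bernstein–von Mises theorem makes two assertions: the posterior is nearly normal, and its center and scale match those of an efficient estimator. We address only the first, and say nothing about frequentist coverage. When $\rho\asymp n^{-1/2}$, Theorem 3 shows that any error in that theorem of larger order than $n^{-1/2}$ is due to the center and scale. The bound of Yang, Cheng and Dunson (2015) tends to zero only if the nuisance parameter contracts faster than $n^{-1/4}$. No such threshold arises for the shape of the posterior, as the next section illustrates.

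Our results have limits. The constants are not explicit, the hyperparameters of the prior are fixed, and the interest parameter is linear. The bounds also give no information when $s$ stays of order one, as it does in the proportional regime of Sáenz and Sur (2026).

## 5 Examples

In this section, order symbols refer to $n\to\infty$.

### 5.1 Partially linear logistic regression

Let $y_1,\dots,y_n$ be independent binary responses with log odds
$$
\eta_i=\beta z_i+f(x_i),\qquad x_i=i/n,\qquad |z_i|\le1 .
$$
Fix an integer $r\ge1$ and $\alpha\in(0,1)$, and put $b=n^{-\alpha}$. Give $\beta$ a standard normal prior. Independently, let $(nb^{2r})^{1/2}f$ be $(r-1)$-fold integrated Brownian motion plus $\sum_{l<r}Z_lx^l/l!$, with independent standard normal $Z_l$. The reproducing kernel Hilbert space of $f$ is the Sobolev space $H^r[0,1]$, with
$$
\|f\|_{\mathbb H}^2=nb^{2r}\Big\{\sum_{l<r}f^{(l)}(0)^2+\int_0^1(f^{(r)})^2\Big\}
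$$
(van der Vaart and van Zanten, 2008). This is a smoothing spline prior with bandwidth $b$, and $\alpha=1/(2r)$ gives the unscaled process.

To separate $z$ from smooth functions of $x$, assume that its $r$th differences satisfy
$$
\sum_{i\le n-r}(\Delta^rz_i)^2\ge c_0n \tag{24}
$$
for some $c_0>0$. This holds with probability tending to one for independent $z_i$ with variances bounded away from zero, whatever their means.

**Theorem 4.** *Assume (24), and let the data be generated from any $\beta_0$ and any continuous $f_0$. There is $c>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-cn^{1-\alpha})$. For every $k\ge1$, the standardized marginal posterior of $\beta$ satisfies*
$$
|\kappa_{k+2}|+\sup_x|\pi_\vartheta(x)-e_k(x)|+\int|\pi_\vartheta-e_k|\le C_kn^{-k/2}.
$$
*For every nonzero linear combination of $\beta,f(x_1),\dots,f(x_n)$, the same holds with bound $C_kn^{-(1-\alpha)k/2}$.*

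*Proof.* Take $\theta=(\beta,f(x_1),\dots,f(x_n))$ and $u=(1,0,\dots,0)$. Condition (1) holds with $B_3=1$.

*Step 1: the hat matrix.* Let the $\omega_i$ be any weights in $[c_1,1/4]$, with $c_1>0$, and let $H=Q+\sum_i\omega_ia_ia_i^\top$. We show that, uniformly in the weights,
$$
a_i^\top H^{-1}a_i\lesssim\frac1{nb},\qquad \sum_l|a_i^\top H^{-1}a_l|\lesssim1,\qquad \frac{|a_i^\top H^{-1}u|}{(u^\top H^{-1}u)^{1/2}}\lesssim n^{-1/2}. \tag{25}
$$

Put $\mathcal B(f,g)=\langle f,g\rangle_{\mathbb H}+\sum_i\omega_if(x_i)g(x_i)$ and $\|f\|_b^2=\sum_{l\le r}b^{2l}\int(f^{(l)})^2$. The Sobolev inequalities on intervals of length comparable to $b$ give
$$
\|f\|_b^2\lesssim\int f^2+b^{2r}\int(f^{(r)})^2,\qquad b^{2l+1}\sup|f^{(l)}|^2\lesssim\|f\|_b^2\quad(l<r).
$$
Also $\int f^2\le2n^{-1}\sum_if(x_i)^2+2n^{-2}\int(f')^2$. Since $nb\to\infty$, these imply $\mathcal B(f,f)\gtrsim n\|f\|_b^2$.

Let $G$ be the reproducing kernel of $\mathcal B$. We bound it by the conjugation argument of Combes and Thomas (1973). Fix $y$ and $\epsilon\in(0,1)$, and put $w(x)=e^{\pm\epsilon(x-y)/b}$ and $F=wG(\cdot,y)$. The product rule and the Sobolev inequalities give
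$$
|\mathcal B(F/w,wF)-\mathcal B(F,F)|\lesssim\epsilon\,n\|F\|_b^2 .
$$
For a small fixed $\epsilon$, the reproducing property therefore yields
$$
F(y)=\mathcal B(F/w,wF)\gtrsim n\|F\|_b^2\gtrsim nb\,\sup F^2 .
$$
Hence $|G(x,y)|\lesssim(nb)^{-1}e^{-\epsilon|x-y|/b}$, and $\sum_l|G(x_i,x_l)|\lesssim1$.

The matrix $\{G(x_i,x_l)\}$ is the inverse of the nuisance block of $H$. Put
$$
\tilde z_i=z_i-\sum_lG(x_i,x_l)\omega_lz_l,\qquad J=1+\min_f\Big\{\sum_i\omega_i(z_i-f(x_i))^2+\|f\|_{\mathbb H}^2\Big\}.
$$
Block inversion gives
$$
a_i^\top H^{-1}a_l=G(x_i,x_l)+\frac{\tilde z_i\tilde z_l}J,\qquad a_i^\top H^{-1}u=\frac{\tilde z_i}J,\qquad u^\top H^{-1}u=\frac1J .
$$
The $\tilde z_i$ are bounded, and $J\lesssim n$. For every $f$,
$$
\sum_i(\Delta^rz_i)^2\lesssim\sum_i(z_i-f(x_i))^2+n^{1-2r}\int(f^{(r)})^2 .
$$
As $n^{1-2r}\le nb^{2r}$, assumption (24) gives $J\gtrsim n$. This proves (25).

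*Step 2: a reference point.* Fix a small $\delta\le1/2$ and a polynomial $f^*$ with $\sup|f^*-f_0|\le\delta^2$. Let $\theta^*$ and $\eta_i^*$ correspond to $(\beta_0,f^*)$, and put $g=\nabla V(\theta^*)$ and $H_*=\nabla^2V(\theta^*)$. Then (25) holds for $H_*$, with constants independent of $\delta$.

Let $p_l^*$ and $p_l^0$ be the success probabilities under $\theta^*$ and under the truth. Then
$$
g=Q\theta^*+\sum_l(p_l^*-p_l^0)a_l+\sum_l(p_l^0-y_l)a_l .
$$
Apply $a_i^\top H_*^{-1}$ to each of the three parts.

* Since $Q\preceq H_*$, the first is at most $(a_i^\top H_*^{-1}a_i)^{1/2}(\beta_0^2+\|f^*\|_{\mathbb H}^2)^{1/2}$. This is $O\{(nb)^{-1/2}+b^{r-1/2}\}=o(1)$.
* The second is $O(\delta^2)$ by (25).
* The third is a sum of independent centered terms whose squared coefficients add up to $O(1/(nb))$. By Hoeffding's inequality, it is at most $\delta^2$ in modulus for all $i$, outside an event of probability $2n\exp(-c'\delta^4nb)$.

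Off that event, for large $n$, we have $\max_i|a_i^\top H_*^{-1}g|\le C\delta^2$.

*Step 3: locating the posterior.* For $T\in(0,1]$, let $E^T$ denote expectation under the density proportional to
$$
\exp[-\{V(\theta)-(1-T)\,g\cdot\theta\}/T].
$$
At $T=1$ this is the posterior. The function $S(T)=\max_i\{E^T(\eta_i-\eta_i^*)^2\}^{1/2}$ is continuous. It tends to zero as $T\to0$, because $\theta^*$ minimizes the strongly convex function $V-g\cdot\theta$.

Suppose $S(T)\le\delta$. The potential has Hessian at least $\nabla^2V$. Apply (F3) and (6), with $H_*$ in place of $H$, and then (F2). This gives
$$
\operatorname{var}^T(\eta_i)\le a_i^\top H_*^{-1}a_i\,\max_lE^Te^{|\eta_l-\eta_l^*|}\lesssim1/(nb). \tag{26}
$$
Moreover $E^T\nabla V=(1-T)g$. Since the $\psi_l'''$ are bounded, Taylor's theorem gives
$$
H_*(E^T\theta-\theta^*)=-Tg+\sum_lO(\delta^2)\,a_l .
$$
By (25) and Step 2, $|E^T\eta_i-\eta_i^*|\le C\delta^2$. Together with (26), this gives $S(T)\le\delta/2$ when $\delta$ is small and $n$ is large. By continuity, $S(T)\le\delta/2$ for all $T\in(0,1]$.

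The posterior means of the $\eta_i$ are therefore bounded, so (25) holds at the posterior mean. Also (26) holds at $T=1$. The stable case now applies to $\beta$, with $s\asymp(nb)^{-1/2}$, $\rho\asymp n^{-1/2}$ and any integer $N>1/(1-\alpha)$. The general case with $\rho=s$ gives the last assertion. ∎

### 5.2 Failure of the classical order at the sixth cumulant

When $\rho=s$, Theorem 1 is sharp at every order, as the log-gamma posterior of a single Poisson log mean shows. The next example shows that the bound $\rho^3s$ on the sixth cumulant is sharp when $\rho$ is much smaller than $s$.

Fix $\alpha\in(0,1)$, and put $n_0=\lfloor n^\alpha\rfloor$ and $c=(n/n_0)^{1/2}$. Observe $n$ Poisson counts with log mean $\lambda+\beta$, another $n$ with log mean $\lambda-\beta$, and $n_0$ with log mean $c\lambda$. Suppose that each of the three groups has average one, and take a flat prior. Then
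$$
V=2n(e^\lambda\cosh\beta-\lambda)+n_0(e^{c\lambda}-c\lambda).
$$
The observations in the third group have leverage of order $1/n_0$, which is the average leverage in a model with about $n/n_0$ parameters.

**Proposition 1.** *For the interest parameter $\beta$, the general case holds with $\rho\asymp n^{-1/2}$ and $s\asymp n^{-\alpha/2}$. Moreover,*
$$
\kappa_6\sim\tfrac59\,n^{-(3+\alpha)/2},\qquad \sup_x|\pi_\vartheta(x)-e_4(x)|\asymp n^{-(3+\alpha)/2}.
$$
*Both are of exact order $\rho^3s$, and exceed the classical order $n^{-2}$.*

*Proof.* Put $X=(2n)^{1/2}\beta$ and $Z=(3n)^{1/2}\lambda$. The convex function $V-V(0)$ converges pointwise to $(X^2+Z^2)/2$. So $(X,Z)$ has uniformly exponential tails, and its moments converge to standard normal moments. By symmetry, $\operatorname{cov}(\beta,\lambda)=0$. This gives the orders of $\rho$ and $s$.

Given $\lambda$, the density of $\beta$ is proportional to $\exp(-2ne^\lambda\cosh\beta)$. Let $k_j$ be the conditional cumulants of $X$. The odd ones vanish. The one-dimensional Laplace expansion gives, uniformly for $|\lambda|\le1$,
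$$
k_2=e^{-\lambda}+O(n^{-1}),\qquad k_4=-\frac{e^{-3\lambda}}{2n}+O(n^{-2}),\qquad k_6=O(n^{-2}).
$$
The event $|\lambda|>1$ has probability smaller than any power of $n$, and the $k_j$ are bounded in every $L^p$. Hence, in every $L^p$,
$$
k_2=1-\lambda+O(n^{-1}),\qquad k_4=-1/(2n)+O(n^{-3/2}),\qquad k_6=O(n^{-2}).
$$
The conditioning formula of Brillinger (1969) now gives
$$
\kappa_6(X)=Ek_6+15\operatorname{cov}(k_2,k_4)+15\,\kappa_3(k_2)=-15\,\kappa_3(\lambda)+O(n^{-2}).
$$

Put $\sigma=3^{-3/2}n_0^{-1/2}$. Integrating out $\beta$ shows that, uniformly for $|Z|\le\log^2n$, the density of $Z$ is proportional to $\phi(Z)\{1-\sigma Z^3/6+o(\sigma)\}$. The remaining range is negligible. So $\kappa_3(Z)\sim-\sigma$, and $\kappa_3(\lambda)\sim-n_0^{-1/2}n^{-3/2}/27$. Since $\operatorname{var}X\to1$, the formula for $\kappa_6$ follows.

Finally, Theorems 1 and 2 give $\kappa_4=O(\rho^2)$ and $\sup|\pi_\vartheta-e_5|=O(\rho^4s)$. The odd cumulants vanish, so $\pi_\vartheta-e_4=\kappa_6\,\phi\,\mathrm{He}_6/720+O(n^{-2})$ uniformly. ∎
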